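# Letting Sellers Replicate: Near-Shapley Payoffs in Pure Equilibria of Submodular Data Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a data market that pays by the Shapley value, a seller can profit from submitting its data under many identities. Replication-robust payoff-allocations remove this incentive, but in the worst case they distribute at most a fraction $n/2^{n-1}$ of the value created by $n$ sellers. We show that this loss is avoidable if the market lets sellers replicate and gives all of them the same incentive to do so. We consider monotone submodular markets with at most $M$ sellers, where $M$ is known and each seller's data has positive stand-alone value. A seller may open any number of identities, holding any data derived from its own. We construct a down-weighted Shapley value under which pure Nash equilibria exist, and each of them pays every seller at least $1-\varepsilon$ times its Shapley value in the unmanipulated market. These equilibria use at most $\lceil 2/\varepsilon^2\rceil M$ identities. For large $M$, any anonymous, non-negative, budget-feasible rule with this guarantee needs $2(1-\varepsilon)M/\varepsilon^2$ identities, whether or not it is linear. If equilibria may use only $M$ identities, the best guarantee tends to exactly $2-\sqrt3$.

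## 1 Introduction

A machine learning data market trains a model on the data of several sellers and divides the buyer's fee among them. The Shapley value is the usual standard for a fair division. However, data and identities are both free to copy. Han et al. [5] showed that, in submodular markets, a seller's total Shapley payoff is non-decreasing in its number of replicas. They characterised the weights on marginal contributions that make replication unprofitable, and obtained a budget-feasible *Robust Shapley value* by lowering the Shapley weights.

How much of the Shapley value can be kept in this way? If replication must never pay, very little. When $n$ sellers happen to hold the same data, an anonymous, budget-feasible, robust rule distributes at most $n/2^{n-1}$ of its value [10].

Replication is harmless, though, if all sellers replicate equally: their total Shapley payoffs are then unchanged. The difficulty is to make this an equilibrium. Under the Shapley value, a seller with unique data gains nothing from copies, while a seller with many substitutes gains a great deal. We remove this difference by computing the Shapley weights for a *fixed* market size. A seller's preferred number of identities then depends only on the total number of identities, and a suitable discount keeps all sellers at comparable numbers.

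Our contributions are as follows. All concern pure Nash equilibria of the markets in Section 3, with a known bound $M$ on the number of sellers.

1. We show that the exponential loss persists in equilibrium for every budget-feasible semivalue, robust or not (Section 3.3).
2. For each positive integer $R$, we give a rule in the class of [5] whose equilibria use at most $RM$ identities and pay every seller more than $1-\sqrt{2/R}$ times its Shapley value. Sellers may also split, withhold or perturb their data (Section 4).
3. We prove a lower bound for all anonymous, non-negative, budget-feasible rules. As $M\to\infty$, it matches our rule exactly for $R=1,2$, and with the sharp leading constant for large $R$. We also show that some bound $M$ is necessary (Section 5).

## 2 Background

**Cooperative Games.** A game $(N,v)$ has a finite player set $N$ and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Write $MC_i(S)=v(S\cup\{i\})-v(S)$. The game is *monotone and submodular* if each $MC_i$ is non-negative and non-increasing in $S$. The Shapley value of an $n$-player game is

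$$\mathrm{Sh}_i(v)=\sum_{S\subseteq N\setminus\{i\}}\pi_n(|S|)\,MC_i(S),\qquad \pi_n(c)=\frac{c!\,(n-1-c)!}{n!}.$$

**Solution Concepts.** A *rule* assigns payoffs to the players of every monotone submodular game. It is *admissible* if it satisfies:

- (A1) **Anonymity:** relabelling the players relabels the payoffs.
- (A2) **Non-negativity:** no payoff is negative.
- (A3) **Budget-feasibility:** the payoffs sum to at most the value of the grand coalition.

On games with $K$ players, the rules studied in [5] have the form

$$\varphi_j=\sum_{S\not\ni j}p_K(|S|)\,MC_j(S).\tag{1}$$

They are anonymous and linear, and pay null players nothing. We reserve the name *semivalue* for weights $p_K(c)=\int_0^1t^c(1-t)^{K-1-c}\,d\mu(t)$, with one finite non-negative measure $\mu$ for all $K$ [3]. The Shapley value, the Banzhaf value and leave-one-out are examples.

## 3 Data Market Game and Strategic Submission

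### 3.1 The Market Game

Seller $i\in N=\{1,\dots,n\}$ owns a dataset $D_i$. It can produce any dataset in a set $X_i\ni D_i$, which may include subsets, encodings and noisy versions of $D_i$. The sets $X_i$ may overlap. A function $V$, with $V(\emptyset)=0$, gives the value of a model trained on a finite set of datasets. Since its argument is a set, repeated datasets count once. This is the replication redundancy of [5]. The *unmanipulated game* is $v(S)=V(\{D_i:i\in S\})$.

**Assumption 3.1 (Submodularity).** $V$ is monotone and submodular.

**Assumption 3.2 (Derived Data).** $V(\{D_i,D\})=V(\{D_i\})$ for all $D\in X_i$.

**Assumption 3.3 (Useful Sellers).** $V(\{D_i\})>0$ for all $i$.

A *market* always means one satisfying these assumptions. By the first two, a dataset in $X_i$ adds nothing to any set containing $D_i$. The third excludes sellers who earn nothing whatever they do, and so would not mind flooding the market.

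### 3.2 Submissions and Equilibria

**Definition 3.1 (Submission Game).** Each seller $i$ chooses a number $w_i\ge1$ of identities and a dataset in $X_i$ for each. The rule is applied to the game that $V$ induces on the $K=\sum_iw_i$ identities, without knowledge of their owners. A seller receives the sum of its identities' payoffs. An *equilibrium* is a pure Nash equilibrium of this game.

**Definition 3.2 (Guarantee and Load).** A rule has *guarantee $\rho$ for $M$* if every market with at most $M$ sellers has an equilibrium, and every such equilibrium pays each seller $i$ at least $\rho\,\mathrm{Sh}_i(v)$. It has *load $R$*, for a positive integer $R$, if all these equilibria have $K\le RM$.

Load is a property of the equilibria. Deviations may use any number of identities.

### 3.3 Limits of Existing Solution Concepts

Let $\mathcal I_n$ be the market in which $n$ sellers own the same dataset $D$ of value 1, and $X_i=\{D\}$. Every Shapley value is $1/n$.

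**Proposition 3.1.** Let $n\ge2$. Consider an admissible rule that either (a) is replication-robust, meaning that a player never gains by replacing itself with several exact replicas, or (b) is a semivalue. In every equilibrium of $\mathcal I_n$, the total payment is at most $n/2^{n-1}$.

Part (a) is due to Mazorra and Della Penna [10], and applies to the Robust Shapley value. Part (b) shows that passing to equilibria does not help a semivalue.

## 4 Payoff-Allocation for Replicating Sellers

### 4.1 Definitions and General Results

Fix positive integers $M$ and $R$, and let $L=RM+1$. Define

$$\gamma_0=\gamma_1=R,\qquad \gamma_{\sigma+1}=\frac{\gamma_\sigma(\gamma_\sigma+1)}{\gamma_{\sigma-1}},\qquad \theta(K)=\big\lceil\gamma_{\max(L-K,\,1)}\big\rceil\quad(K\ge0).$$

For $R=1$ the sequence $\gamma$ is $1,1,2,6,21,77,\dots$. The *threshold* $\theta$ is non-increasing (Lemma A.1), and equals $R$ for $K\ge L-1$. Choose $0<\eta<\theta(0)^{-2}$, whose only purpose is to break ties. Define the *discount* by

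$$g(1)=1,\qquad \frac{g(K+1)}{g(K)}=(1-\eta)\,\frac{\theta(K)}{\theta(K)+1}.$$

**Definition 4.1 (Frozen Shapley Value).** The frozen Shapley value is the rule (1) with

$$p_K(c)=g(K)\,\pi_{\max(K,L)}(c).$$

Like the Robust Shapley value, it multiplies each Shapley weight by a factor of at most 1 that depends only on $K$ and $c$.

Fix the submissions of all sellers except $i$, and suppose that they have $W$ identities in total. Let $P_i(w)$ be the payoff of $i$ from submitting $w$ copies of $D_i$. The first lemma reduces all manipulations to replication.

**Lemma 4.1.** The frozen Shapley value is admissible. No submission of $i$ with $w$ identities earns more than $P_i(w)$. If $w+W<L$, a submission containing a dataset $D$ with $V(\{D\})<V(\{D_i\})$ earns strictly less.

The second lemma shows that, below $L$ identities, the relative gain from one more replica does not depend on the data.

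**Lemma 4.2.** Let $K=w+W$. Then $P_i(w)>0$ and

$$\frac{P_i(w+1)}{P_i(w)}\le\frac{w+1}{w}\cdot\frac{g(K+1)}{g(K)},\quad\text{with equality if }K<L.\tag{2}$$

The right side is greater than 1 if $w<\theta(K)$, and less than 1 otherwise.

### 4.2 Equilibrium Properties

**Theorem 4.1.** Consider the frozen Shapley value in a market with at most $M$ sellers.

(a) In every equilibrium, the submitted data has the full value $v(N)$, and

$$K\le RM,\qquad \theta(K)\le w_i\le\theta(K-1)\quad\text{for all }i.\tag{3}$$

(b) Every profile of exact copies satisfying (3) is an equilibrium.

(c) Start from any profile of exact copies. One move at a time, let a seller add a copy if $w_i<\theta(K)$ and $K<L$, or delete one if $w_i>\theta(K-1)$. Each move strictly benefits the mover, and every maximal sequence of moves is finite and ends in an equilibrium.

To follow (c), a seller needs to see only the current total $K$. It need not know $V$, $n$ or the other sellers' data.

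Let $\rho_R$ be the solution in $(0,1)$ of $(1-\rho)^2/\rho=2/R$, that is,

$$\rho_R=\frac{R+1-\sqrt{2R+1}}{R}.$$

**Theorem 4.2.** The frozen Shapley value has load $R$ and guarantee

$$(1-\eta)^L\,\rho_R\,\frac{R+1}{R+2}$$

for $M$. For small $\eta$, this exceeds $1-\sqrt{2/R}$. If $R\in\{1,2\}$, the factor $(R+1)/(R+2)$ can be omitted.

**Discussion.** Under a guarantee of $1-\varepsilon$, budget-feasibility puts the payoff vector within $\ell_1$ distance $2\varepsilon v(N)$ of the Shapley value. The rule is not replication-robust, and by Proposition 3.1 no robust rule has a comparable guarantee for large $M$.

The extra identities need not cause extra training. Appendix A.2 expresses the payoffs as expectations over a random arrival order, in which a repeated dataset contributes nothing. One unbiased sample of all payoffs therefore takes at most one evaluation of $V$ per *distinct* submitted dataset.

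## 5 Lower Bounds

The constant $\rho_R$ also limits every other admissible rule, including non-linear rules that detect replicas. The markets $\mathcal I_n$ suffice to show this.

**Theorem 5.1.** Let $M,R$ be positive integers and $0<\rho\le1$. Suppose that, under an admissible rule, each $\mathcal I_n$ with $n\le M$ has an equilibrium, and all its equilibria pay each seller at least $\rho/n$. If some equilibrium of $\mathcal I_M$ has at most $RM$ identities, then

$$\frac{(1-\rho)^2}{\rho}\ \ge\ \frac2R-400\sqrt{\frac RM}.$$

Let $\rho^*(M,R)$ be the supremum of the guarantees for $M$ over admissible rules of load $R$.

**Corollary 5.1.**

(a) $\displaystyle\lim_{M\to\infty}\rho^*(M,1)=2-\sqrt3$ and $\displaystyle\lim_{M\to\infty}\rho^*(M,2)=\frac{3-\sqrt5}{2}$.

(b) Fix $0<\varepsilon<1$. For all sufficiently large $M$, the least load $R$ of an admissible rule with guarantee $1-\varepsilon$ for $M$ satisfies

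$$\frac{2(1-\varepsilon)}{\varepsilon^2}\le R\le\Big\lceil\frac{2}{\varepsilon^2}\Big\rceil.$$

The upper bound holds for every $M$.

For example, take $M=100$. The guarantee of any admissible replication-robust rule is below $10^{-27}$. The frozen Shapley value guarantees $0.26$ with at most 100 identities, and $0.9$ with at most 20,000.

**Proposition 5.1.** No single admissible rule has a fixed guarantee $\rho>0$ for all $M$.

## 6 Related Work

Agarwal et al. [1] identified the replication problem in data markets and discounted the Shapley value using a similarity measure. Han et al. [5] dispensed with that measure. Their submodular model and their down-weighted Shapley values are our starting point. Burnat and Davidson [2] prove that exact Shapley payments over submitted identities are incompatible with false-name-proofness in monotone games, and obtain positive results given evidence that links the manipulated data. These works aim to make manipulation unprofitable. We accept an equilibrium notion instead, which lets us pass the exponential barrier without any such evidence.

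The closest work is that of Mazorra and Della Penna [10] on dividing a single reward among interchangeable identities, which is our market $\mathcal I_n$. They prove the bound $n/2^{n-1}$. They also show that pro-rata mechanisms with real-valued stakes can approach full distribution in equilibrium when the players know their number. The idea of escaping the exponential bound through equilibrium is thus theirs. Johnson et al. [6] study uniqueness and efficiency of equilibria in concave pro-rata games. Our additions are the reduction of an arbitrary submodular market to such a game, the Shapley guarantee for each seller, and the sharp bounds on the number of identities.

Several tools are classical. The potential behind Theorem 4.1(c) is the Cournot potential of Monderer and Shapley [11]. Steep discounting near a cap resembles Nash's smoothed demand game [12]. Random orders with unequal arrival rates underlie weighted Shapley values [7]. For each fixed $K$, our rule is a multiple of a Beta Shapley value [8]; what matters here is how its parameter changes with $K$. Non-cooperative implementations of the Shapley value, such as [4, 9, 13], assume a fixed set of identified players.

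## 7 Conclusions

In submodular markets of known maximum size, weighted marginal contributions can deliver almost the whole Shapley value to every seller, even though identities are free. The price of a $1-\varepsilon$ guarantee in all pure equilibria is about $2M/\varepsilon^2$ identities, and for large $M$ no admissible rule does asymptotically better. Our guarantees do not cover mixed equilibria, collusion, sellers who commit to a submission in advance, or participants who aim to harm others.

## Appendix A Proofs

### A.1 Proof for Section 3.3

Under an admissible rule, $K$ identities in $\mathcal I_n$ each receive the same amount $x(K)\ge0$, which does not depend on $n$. The total is $h(K)=Kx(K)\le1$.

**Proof of Proposition 3.1.** (a) Robustness gives $2x(K+1)\le x(K)$. Hence $h(K)\le K2^{1-K}\le n2^{1-n}$ for $K\ge n$.

(b) Take an equilibrium with total $K$ and smallest count $w\le K/n$. We may assume $x(K)>0$. One more identity is unprofitable, so $x(K+1)/x(K)\le w/(w+1)$. Since $x(k)=\int(1-t)^{k-1}d\mu$, Cauchy–Schwarz shows that $x(k+1)/x(k)$ is non-decreasing for $k\le K$. Using $x(w)\le1/w$ and $(1+1/w)^w\ge2$,

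$$h(K)\le\frac Kw\Big(\frac{w}{w+1}\Big)^{K-w}\le\frac Kw\,2^{1-K/w}\le n2^{1-n}.$$

The last step holds because $y2^{1-y}$ decreases for $y\ge2$. ∎

### A.2 Proofs for Section 4.1

**Lemma A.1.** For all $\sigma\ge0$: (a) $\gamma_{\sigma+1}\ge\gamma_\sigma+\sigma$; (b) $\gamma_\sigma/\gamma_{\sigma+1}\ge\rho_R$; (c) $\gamma_\sigma$ is an integer if $R\in\{1,2\}$.

*Proof.* The recurrence gives

$$\gamma_{\sigma+1}-\gamma_\sigma=\frac{\gamma_\sigma}{\gamma_{\sigma-1}}(\gamma_\sigma-\gamma_{\sigma-1}+1),$$

so (a) follows by induction. Put

$$J_\sigma=\frac{\gamma_\sigma^2+\gamma_{\sigma+1}^2+\gamma_\sigma+\gamma_{\sigma+1}}{\gamma_\sigma\gamma_{\sigma+1}}.$$

Substituting $\gamma_\sigma^2+\gamma_\sigma=\gamma_{\sigma-1}\gamma_{\sigma+1}$ shows that $J_\sigma$ and $J_{\sigma-1}$ both equal $(\gamma_{\sigma-1}+\gamma_{\sigma+1}+1)/\gamma_\sigma$. Hence $J_\sigma=J_0=2+2/R$.

The ratio $z=\gamma_\sigma/\gamma_{\sigma+1}$ thus satisfies $z+1/z\le2+2/R=\rho_R+1/\rho_R$, which proves (b). Also $\gamma_{\sigma+1}=(2+2/R)\gamma_\sigma-\gamma_{\sigma-1}-1$, which proves (c). ∎

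For a set $T$ of datasets, write $\Delta_i(T)=V(T\cup\{D_i\})-V(T)$. This is non-negative and non-increasing in $T$.

**Proof of Lemma 4.1.** Add $s=\max(L-K,0)$ *stop signals* to the $K$ identities. Give all $K+s$ objects independent exponential arrival times of rate 1. An identity that arrives before every stop signal is paid $g(K)$ times its marginal contribution to the earlier identities. All other identities are paid zero.

For a set $S$ of identities with $j\notin S$, the objects preceding $j$ are exactly $S$ with probability $\pi_{K+s}(|S|)$. The expected payments are therefore the frozen Shapley values. The payments are non-negative, and they telescope to $g(K)\le1$ times the value of some coalition. So the rule is admissible.

Let $\tau$ be the first arrival among the identities of seller $i$. Let $T(t)$ be the set of datasets held by other sellers' identities that arrive before time $t$, and put $T=T(\tau)$. If a stop signal precedes $\tau$, then $i$ receives nothing, whatever it submitted.

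Otherwise, let $E_1,\dots,E_k$ be the datasets of those identities of $i$ that precede every stop signal, in order of arrival. By submodularity, the marginal contribution of the $l$-th is at most

$$V(T\cup\{E_1,\dots,E_l\})-V(T\cup\{E_1,\dots,E_{l-1}\}).$$

These terms sum to $V(T\cup\{E_1,\dots,E_k\})-V(T)$. This is at most $\Delta_i(T)$, by monotonicity and Assumption 3.2. With exact copies, the marginal contributions sum to exactly $\Delta_i(T)$. Thus exact copies are optimal for every realisation of the arrival times, and

$$P_i(w)=g(K)\int_0^\infty w\,e^{-(w+s)t}\;\mathbb E\,\Delta_i(T(t))\,dt.\tag{4}$$

Finally, suppose that $s\ge1$ and an identity of $i$ holds $D$ with $V(\{D\})<V(\{D_i\})$. With positive probability, it arrives first and a stop signal arrives second. On this event the comparison is strict. ∎

**Proof of Lemma 4.2.** A copy contributes nothing to a coalition containing another copy. Hence

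$$P_i(w)=w\,g(K)\sum_S\pi_{\max(K,L)}(|S|)\,\Delta_i(T_S),$$

where $S$ ranges over sets of other sellers' identities and $T_S$ is the set of their datasets. The term $S=\emptyset$ is positive by Assumption 3.3. The sum does not depend on $w$ while $K\le L$. It is non-increasing afterwards, because $\pi_{m+1}(c)/\pi_m(c)=(m-c)/(m+1)<1$. This proves (2).

Write $\theta=\theta(K)$. Since $0<\eta<\theta^{-2}$,

$$\frac{\theta-1}{\theta}<\frac{g(K+1)}{g(K)}<\frac{\theta}{\theta+1}.$$

The last claim follows because $w$ and $\theta$ are integers. ∎

### A.3 Proofs for Section 4.2

**Proof of Theorem 4.1.** First note that

$$w_i\le\theta(K-1)\text{ for all }i\quad\Longrightarrow\quad K<L.\tag{5}$$

Indeed, $K\ge L$ would give $\theta(K-1)=R$, and then $K\le nR<L$.

(a) By Lemma 4.1, in equilibrium seller $i$ earns $P_i(w_i)$, and $w_i$ maximises $P_i$. If $w_i>\theta(K-1)$, then Lemma 4.2 gives $P_i(w_i)<P_i(w_i-1)$. So $w_i\le\theta(K-1)$ for all $i$, and $K<L$ by (5). Now (2) holds with equality, so $w_i\ge\theta(K)$.

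Since $K<L$, Lemma 4.1 shows that every dataset $D$ submitted by $i$ has $V(\{D\})=V(\{D_i\})=V(\{D,D_i\})$. Thus $D_i$ adds nothing to any set containing $D$. Adding all the $D_i$ to the submitted data therefore leaves its value unchanged, and the resulting value is $v(N)$ by Assumption 3.2.

(b) By Lemma 4.1, it suffices to show that $w_i$ maximises $P_i$. For $w\ge w_i$, we have $w\ge\theta(K)\ge\theta(w+W)$, so $P_i(w+1)<P_i(w)$. For $1\le w<w_i$, we have $w<\theta(K-1)\le\theta(w+W)$ and $w+W<L$, so $P_i(w+1)>P_i(w)$.

(c) By Lemma 4.2, each move strictly increases both the mover's payoff and $g(K)\prod_jw_j$. The total never exceeds the larger of $L$ and its initial value, so the process stops. At that point no deletion is available, so $K<L$ by (5). No addition is available either, so (3) holds and (b) applies. ∎

**Proof of Theorem 4.2.** Existence of equilibria and the load follow from Theorem 4.1. Fix an equilibrium and a seller $i$, whose payoff is $P_i(w_i)$. Put

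$$\sigma=L-K\ge1,\qquad a=\lceil\gamma_\sigma\rceil,\qquad b=\lceil\gamma_{\sigma+1}\rceil,\qquad B=\max(b,\,w_i+\sigma).$$

By (3), $a\le w_j\le b$ for all $j$. Lemma A.1(a) gives $b\ge a+\sigma$, so

$$\frac{w_i}{B}\ge\min\Big(\frac ab,\ \frac a{a+\sigma}\Big)=\frac ab.$$

Let $f(u)$ be the expectation of $MC_i(S)$ in the unmanipulated game, when $S$ contains each other seller independently with probability $1-e^{-u}$. Giving each seller one exponential arrival time shows that $\mathrm{Sh}_i(v)=\int_0^\infty e^{-u}f(u)\,du$.

In (4), let $A(t)$ be the set of other sellers with an identity that arrives before $t$. It contains each $j\ne i$ independently with probability $1-e^{-w_jt}\le1-e^{-Bt}$. Submodularity and Assumption 3.2 give

$$\Delta_i(T(t))\ge\Delta_i\big(T(t)\cup\{D_j:j\in A(t)\}\big)=MC_i(A(t)).$$

As $MC_i$ is non-increasing, $\mathbb E\,\Delta_i(T(t))\ge f(Bt)$. Since $s=\sigma$, equation (4) yields

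$$P_i(w_i)\ge g(K)\int_0^\infty w_ie^{-Bt}f(Bt)\,dt=g(K)\,\frac{w_i}B\,\mathrm{Sh}_i(v)\ge g(K)\,\frac ab\,\mathrm{Sh}_i(v).$$

It remains to bound the discount. The recurrence gives $\frac{\gamma_l}{\gamma_l+1}=\frac{\gamma_l/\gamma_{l+1}}{\gamma_{l-1}/\gamma_l}$. By telescoping and Lemma A.1(b),

$$\frac{g(K)}{(1-\eta)^L}\ge\prod_{l=\sigma+1}^{L-1}\frac{\gamma_l}{\gamma_l+1}=\frac{\gamma_{L-1}}{\gamma_L}\cdot\frac{\gamma_{\sigma+1}}{\gamma_\sigma}\ge\rho_R\,\frac{\gamma_{\sigma+1}}{\gamma_\sigma}.$$

Therefore

$$P_i(w_i)\ge(1-\eta)^L\rho_R\,\frac{\gamma_{\sigma+1}}{\lceil\gamma_{\sigma+1}\rceil}\,\mathrm{Sh}_i(v).$$

The fraction is at least $(R+1)/(R+2)$, because $\gamma_{\sigma+1}\ge\gamma_2=R+1$. It equals 1 for $R\in\{1,2\}$, by Lemma A.1(c).

Finally, put $\xi=1-\rho_R$, so that $2/R=\xi^2/(1-\xi)$. Then

$$1-\rho_R\frac{R+1}{R+2}<\xi+\frac{\rho_R}{R}=\xi+\frac{\xi^2}2\le\frac{\xi}{\sqrt{1-\xi}}=\sqrt{2/R}.$$

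The inequality is strict, so it survives the factor $(1-\eta)^L$ for small $\eta$. ∎

### A.4 Proofs for Section 5

We use $x(K)$ and $h(K)$ from Appendix A.1. Let $I_K$ be the set of integers $w\in[1,K]$ such that

$$(w+K'-K)\,x(K')\le w\,x(K)\quad\text{for all }K'\ge1.\tag{6}$$

When $w+K'-K\le0$, this holds automatically. The remaining inequalities say that a seller with $w$ of the $K$ identities has no profitable deviation. A profile of $\mathcal I_n$ with total $K$ is therefore an equilibrium exactly when all its counts lie in $I_K$.

The constraints are linear in $w$, so a non-empty $I_K$ consists of all integers in an interval $[a_K,b_K]$ with integer endpoints. Say that $K$ *serves* $n$ if $\mathcal I_n$ has an equilibrium with total $K$. Equivalently, $I_K\ne\emptyset$ and $na_K\le K\le nb_K$. Under the hypotheses of Theorem 5.1, $h(K)\ge\rho$ whenever $K$ serves some $n\le M$.

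The proof balances two effects. Each further equilibrium total forces the total payment down. On the other hand, a total that serves many values of $n$ admits unequal equilibria.

**Lemma A.2.** Let $I_K\ne\emptyset$ and $a=a_K$.

(a) For every $K'>K$, we have $h(K')\le h(K)\,\dfrac{1+1/K}{1+1/a}$.

(b) If $K$ serves $r$ and $K'\ge2K$, then $h(K')\le2/(r+1)$.

(c) Under the hypotheses of Theorem 5.1, if some $K'\ge K$ serves $n\le M-1$, then $a\,x(K)\ge\rho/(n+1)$.

*Proof.* Put $d=K'-K$. By (6),

$$h(K')\le h(K)\,\frac{1+d/K}{1+d/a}.$$

The fraction is non-increasing in $d$, since $a\le K$. Its value at $d=1$ gives (a). Its value at $d=K$ gives (b), because $K/a\ge r$ and $h(K)\le1$.

For (c), first suppose $d>0$, and put $b=b_{K'}$. By (6) at $K$ and at $K'$,

$$(a+d)\,x(K')\le a\,x(K),\qquad(b-d)\,x(K)\le b\,x(K').$$

Since $x(K')>0$, also $x(K)>0$. Combining the inequalities gives $(a+d)(b-d)\le ab$, that is, $b\le a+d$. Hence $a\,x(K)\ge b\,x(K')\ge h(K')/n\ge\rho/n$.

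Now suppose $d=0$. If $(n+1)a>K$, then $a\,x(K)\ge h(K)/(n+1)\ge\rho/(n+1)$. Otherwise $na\le K-a\le nb_K$. In that case $\mathcal I_{n+1}$ has an equilibrium with total $K$ in which one seller has $a$ identities. That seller must receive at least $\rho/(n+1)$. ∎

**Proof of Theorem 5.1.** If $\rho\le1/4$, the left side of the claimed inequality exceeds 2. If $M\le\max(8,R+1)$, the right side is negative. So assume $\rho>1/4$, $M\ge9$ and $M>R+1$. Let $K^*\le RM$ serve $M$.

*Step 1: a chain of equilibrium totals.* Start with $n_1=8$. Given $n_j$, let $K_j$ be the least total that serves some number in $[n_j,M]$. Let $r_j$ be the largest number at most $M$ that it serves, and put $a_j=a_{K_j}$. If $a_j\le R$, stop and set $m=j$. Otherwise continue with $n_{j+1}=r_j+1$.

By minimality, $K_j\le K^*\le RM$. If $r_j\ge M-1$, then $a_j\le RM/(M-1)<R+1$ and the process stops. So it terminates, and every $n_j$ is at most $M-1$. Minimality also gives $K_{j+1}\ge K_j$. This inequality is strict, because $K_j$ serves nothing in $[n_{j+1},M]$.

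Moreover, $K_1>M/2$. Otherwise $K^*\ge M\ge2K_1$, and Lemma A.2(b) would give $\rho\le h(K^*)\le2/9$.

*Step 2: two inequalities.* Put $\delta=18/M$, $y_0=0$ and $z_0=\rho$. For $1\le j\le m$, put

$$z_j=\frac{\rho}{h(K_j)}\in[\rho,1],\qquad y_j=\frac{1+1/a_j}{1+1/K_j}-1=\frac{K_j/a_j-1}{K_j+1}.$$

Since $K_j/a_j\ge r_j$,

$$\frac{r_j-1}{K_j+1}\le y_j\le\frac1{a_j}.\tag{7}$$

We claim that, for $0\le j<m$,

$$z_{j+1}\ge z_j(1+y_j),\qquad\frac{z_{j+1}}{a_{j+1}}\le y_j+\delta.\tag{8}$$

The first inequality is immediate for $j=0$, and is Lemma A.2(a) for $j\ge1$.

For the second, $n_{j+1}$ is served by some total, which is at least $K_{j+1}$ by minimality. Lemma A.2(c) gives $z_{j+1}/a_{j+1}\le(n_{j+1}+1)/K_{j+1}$. For $j=0$, this bound is $9/K_1\le\delta$. For $j\ge1$, by (7) it is at most

$$\frac{r_j+2}{K_j+1}\le y_j+\frac3{K_j+1}\le y_j+\delta.$$

*Step 3: the chain is short.* By (8), $\prod_{j=1}^{m-1}(1+y_j)\le z_m/z_1\le4$, so $\sum_{j=1}^{m-1}y_j\le3$. Since $r_j\ge j+7$, inequality (7) gives $y_j\ge(j+6)/(2RM)$. Thus

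$$\frac{m^2-1}{2}\le\sum_{j=1}^{m-1}(j+6)\le6RM,$$

and $m\le4\sqrt{RM}$.

*Step 4: a potential.* Define

$$\kappa(y,z)=z+\frac1z+y(1+z).$$

This is the invariant of Lemma A.1, as $J_\sigma=\kappa(1/\gamma_\sigma,\gamma_\sigma/\gamma_{\sigma+1})$. The second inequality in (8), together with $z_{j+1}>1/4$, gives

$$\kappa\Big(\frac1{a_{j+1}},z_{j+1}\Big)\le z_{j+1}+\frac{1+y_j}{z_{j+1}}+y_j+5\delta.$$

The function $z\mapsto z+(1+y_j)/z$ is non-increasing on $(0,1]$, and $z_j(1+y_j)\le z_{j+1}\le1$. So the right side is at most

$$z_j(1+y_j)+\frac1{z_j}+y_j+5\delta=\kappa(y_j,z_j)+5\delta.$$

Since $\kappa$ increases in $y$ and $y_j\le1/a_j$, we may iterate. As $a_m\le R$, we obtain

$$\kappa(1/R,z_m)\le\kappa(1/a_m,z_m)\le\rho+\frac1\rho+5m\delta.\tag{9}$$

*Step 5: the end of the chain.* We have $y_{m-1}\le1/(R+1)$, because either $m=1$ or the integer $a_{m-1}$ exceeds $R$. By (8), $z_m\le R/(R+1)+R\delta$. Now use the identity

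$$\kappa(1/R,z)-2-\frac2R=\frac{(1-z)\big(R-(R+1)z\big)}{Rz}$$

at $z=z_m$. If $z_m\le R/(R+1)$, the right side is non-negative. Otherwise $0\le1-z_m<1/(R+1)$, $z_m>1/2$ and $R-(R+1)z_m\ge-R(R+1)\delta$, so the right side is at least $-2\delta$.

Combining this with (9) and Step 3,

$$\frac{(1-\rho)^2}{\rho}=\rho+\frac1\rho-2\ \ge\ \frac2R-(5m+2)\delta\ \ge\ \frac2R-396\sqrt{\frac RM}.\qquad∎$$

**Proof of Corollary 5.1.** The function $(1-\rho)^2/\rho$ is continuous and decreasing on $(0,1]$. Theorem 5.1 therefore gives $\limsup_{M\to\infty}\rho^*(M,R)\le\rho_R$ for each $R$. For $R=1,2$, letting $\eta\to0$ in Theorem 4.2 gives $\rho^*(M,R)\ge\rho_R$. This proves (a).

In (b), the upper bound is Theorem 4.2. Each of the finitely many positive integers $R<2(1-\varepsilon)/\varepsilon^2$ has $\rho_R<1-\varepsilon$, and so is excluded once $M$ is large. ∎

**Proof of Proposition 5.1.** Suppose that such a rule exists. Choose $r>2/\rho$, a total $K$ serving $r$, and a total $K'$ serving $2K$. Then $K'\ge2K$, so Lemma A.2(b) gives $h(K')\le2/(r+1)<\rho$. This contradicts the guarantee in $\mathcal I_{2K}$. ∎
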